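\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\A{\mathcal A}
\def\e{\epsilon}
\def\nb{\nabla}

\begin{document}
\title{When Does Large Batch SGD Prefer the Flat Minimum under Every Cyclic Schedule?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the diffusion model of stochastic gradient descent (SGD), a large constant batch size favors, of two minima with equal loss, the one with the smaller Hessian determinant. We determine exactly when this advantage survives every periodic variation of the batch size. Let $g_i(t)$ be the rate at which the loss falls as the gradient flow descends from the connecting saddle to minimum $i$. In any dimension, no periodic ripple on a large batch size lowers the odds of the first minimum if and only if $g_1$ is the convolution of $g_2$ with a probability measure. Otherwise these odds can be made arbitrarily small. In one dimension the same condition characterizes the ordering of escape exponents for cycles of every amplitude. For a dense set of smooth losses, a single sinusoid steers SGD to any prescribed global minimum. Hence no notion of flatness that is local to the minima predicts the outcome for all schedules.
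\end{abstract}

\section{Introduction}

The experiments of \citet{keskar} suggest that the batch size influences whether SGD ends in a flat or a sharp minimum. \citet{dai2018} study this effect in a diffusion model whose batch size and learning rate depend on time. They single out the case of two minima with equal loss and different Hessians. For schedules that converge, they conclude that the long-run odds of the two minima are the inverse square root of the ratio of their Hessian determinants. The flatter minimum is then preferred whatever the batch size is.

Cyclic schedules belong to the same model but do not converge. In simulations they appear to strengthen the bias toward wide minima \citep{jastrzebski,wang2024}. This leads to the following question.
\begin{quote}
\emph{For which pairs of equal-loss minima does one of them keep its advantage under every cyclic schedule?}
\end{quote}
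The answer depends only on the two training curves of the gradient flow started at the saddle between the minima. Our contributions are as follows.
\begin{itemize}
\item In every dimension, we find the exact set of long-run odds that periodic ripples on a large batch size can produce. It is one of four intervals, and the convolution order of the two curves decides which (Theorem \ref{thm:odds}).
\item In one dimension, we prove that the same order is necessary and sufficient for comparing escape exponents under cycles of arbitrary amplitude. Under a log-concavity condition, \emph{every} nonconstant cycle turns the bounded advantage of the dominant minimum into an exponential one (Theorem \ref{thm:escape}).
\item We show that after an arbitrarily small change of the loss away from its critical points, the frequency of a sinusoidal ripple can select any global minimum (Theorem \ref{thm:steer}).
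\end{itemize}

\section{Main results}

\subsection{The diffusion model and descent profiles}

Let $L$ be the risk function on $\R^d$, $\gamma(t)$ the learning rate, $M(t)$ the batch size, and $\beta\mathbf I$ the constant gradient covariance. As in \citet{dai2018}, we model SGD by
\begin{equation}\label{eq:sde}
dW(t)=-\nb L(W(t))\,dt+\sqrt{2/\eta(t)}\,dB(t),\qquad \eta(t)=\frac{2M(t)}{\gamma(t)\beta}.
\end{equation}
All our results concern this equation. We write $\nb^2L$ for the Hessian and $\Delta L$ for its trace. Periodic schedules are smooth and may have any period $T$. The mean over a period is denoted by $\langle\cdot\rangle$, and $\hat g(\omega)=\int g(t)e^{i\omega t}dt$.

\paragraph{Main assumptions}
\begin{itemize}
\item[(A.1)] $L\in C^3$, $L(w)\to\infty$ as $|w|\to\infty$, and $\int e^{-L}<\infty$.
\item[(A.2)] $|\nb L|\to\infty$ and $\Delta L/|\nb L|^2\to0$ as $|w|\to\infty$.
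\item[(A.3)] All critical points are nondegenerate. If $z$ is a critical point of index one, then no other critical point has the loss $L(z)$, and both gradient flow orbits leaving $z$ converge to local minima.
\end{itemize}
The growth conditions are those of \citet{dai2018}, and (A.3) is a general position condition that allows minima of equal loss.

Let $w_1,\dots,w_n$ be the local minima. Call a critical point $z$ of index one a \emph{pass} if its two orbits lie in different components of $\{L<L(z)\}$. The minima at which they end are \emph{adjacent}. As the level rises, components of the sublevel sets are born at minima and merge at passes. Adjacency therefore defines a spanning tree on the minima.

For adjacent $w_i,w_j$, let $x_{ij}:\R\to\R^d$ be the solution of $\dot x=-\nb L(x)$ that runs from their pass $z$ down to $w_i$. Its \emph{descent profile} is
\begin{equation*}
g_{ij}(t)=-\frac{d}{dt}L(x_{ij}(t))=|\nb L(x_{ij}(t))|^2 .
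\end{equation*}
The profile is defined up to translation, and its integral is $L(z)-L(w_i)$. When we discuss a single pair with $L(w_1)=L(w_2)$, we write $x_1,g_1$ for $x_{12},g_{12}$ and $x_2,g_2$ for $x_{21},g_{21}$. The common barrier height is $H$.

\paragraph{Convolution order}
We say that $w_1$ \emph{dominates} $w_2$, and write $g_1\succeq g_2$, if
\begin{equation*}
g_1=g_2*\mu\quad\text{for some probability measure $\mu$ on $\R$.}
\end{equation*}
Equivalently, the training curve $L(x_1(t))$ is an average of time shifts of $L(x_2(t))$. This is the order by which location experiments are compared in statistics \citep{boll,lecam}. We need the following version of its dual description, with periodic test functions.

\begin{lemma}\label{lem:dual}
Let $g_1,g_2\ge0$ have the same finite positive integral. Then $g_1\succeq g_2$ if and only if $\min(g_1*\phi)\ge\min(g_2*\phi)$ for all smooth periodic $\phi$. Both $g_1\succeq g_2$ and $g_2\succeq g_1$ hold if and only if $g_1$ is a translate of $g_2$.
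\end{lemma}
The proof is in Appendix \ref{app:dual}.

\subsection{Cyclic schedules in the finite-time regime}

Take $\eta(t)=\theta a(t)$, where $a$ is positive and periodic and $\theta\to\infty$. The batch size is thus large and varies by a fixed factor, which need not be close to one.

\begin{theorem}\label{thm:escape}
Let $d=1$. Assume (A.1)--(A.3), and let $L$ have exactly three critical points $w_1<z<w_2$, with $L(w_1)=L(w_2)$. Let $\tau_i$ be the time that $W$ takes to reach the other minimum from $W(0)=w_i$. Then the limits $S_i(a)=\lim_{\theta\to\infty}\theta^{-1}\log\E\tau_i$ exist, and the following hold.
\begin{itemize}
\item[(i)] $S_1(a)\ge S_2(a)$ for every positive periodic $a$ if and only if $g_1\succeq g_2$. If $g_1\not\succeq g_2$, there are schedules $a$ arbitrarily close to $1$ with $S_1(a)<S_2(a)$.
\item[(ii)] Suppose that $g_1\succeq g_2$, that the profiles are not translates, and that $g_2$ is strictly log-concave. Then $S_1(a)>S_2(a)$ for every nonconstant $a$.
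\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:escape}. Its main observation is that the escape exponent is a concave, translation invariant functional of the descent profile.

For constant $a$ both exponents equal $aH$, and the Hessians enter only the Eyring--Kramers prefactor \citep{bovier}. In the setting of (ii), constant schedules are therefore the only ones under which the ratio of the two mean escape times is not exponential in the batch size.

\subsection{Cyclic schedules in the asymptotic regime}

Now let $d$ be arbitrary, and take $\eta(t)=\theta+\phi(t)$ with $\phi$ periodic. At a fixed learning rate, this is a ripple of a fixed number of samples on top of a large batch size. We let $t\to\infty$ first and then $\theta\to\infty$. Put
\begin{equation*}
K_{ij}(\phi)=\big\langle e^{-g_{ij}*\phi}\big\rangle .
\end{equation*}

\begin{lemma}\label{lem:weights}
Assume (A.1)--(A.3). For large $\theta$, equation \eqref{eq:sde} has a unique periodic law $\P_\theta$, which attracts every initial law in total variation. For every small fixed $\e>0$, uniformly in $t$ as $\theta\to\infty$,
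\begin{equation*}
\P_\theta(|W(t)-w_i|\le\e)=\kappa_\theta\,(c_i+o(1))\,\frac{e^{-\theta L(w_i)}}{\sqrt{\det\nb^2L(w_i)}}.
\end{equation*}
Here $\kappa_\theta$ does not depend on $i$ or $t$, and the numbers $c_i>0$ are determined up to a common factor by
\begin{equation}\label{eq:balance}
c_iK_{ij}(\phi)=c_jK_{ji}(\phi)\quad\text{for all adjacent }w_i,w_j .
\end{equation}
The balls around the global minima have total probability $1-o(1)$.
\end{lemma}

The proof is in Appendix \ref{app:weights}. For adjacent minima with equal loss, the lemma gives the limiting odds
\begin{equation}\label{eq:odds}
R(\phi):=\lim_{\theta\to\infty}\frac{\P_\theta(|W(t)-w_1|\le\e)}{\P_\theta(|W(t)-w_2|\le\e)}
=R_0\,\frac{\langle e^{-g_2*\phi}\rangle}{\langle e^{-g_1*\phi}\rangle}.
\end{equation}
The factor $R_0=(\det\nb^2L(w_2)/\det\nb^2L(w_1))^{1/2}$ is the determinant ratio in \citet{dai2018}. Our main theorem says how far a schedule can move the odds away from it.

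\begin{theorem}\label{thm:odds}
Assume (A.1)--(A.3), and let $w_1,w_2$ be adjacent with $L(w_1)=L(w_2)$. Then
\begin{equation*}
\{R(\phi):\phi\text{ periodic}\}=
\begin{cases}
\{R_0\}&\text{if $g_1$ is a translate of $g_2$,}\\
[R_0,\infty)&\text{if $g_1\succeq g_2$ and $g_2\not\succeq g_1$,}\\
(0,R_0]&\text{if $g_2\succeq g_1$ and $g_1\not\succeq g_2$,}\\
(0,\infty)&\text{if neither minimum dominates.}
\end{cases}
\end{equation*}
In particular, $R(\phi)$ can be made arbitrarily small in each of the following cases:
\begin{itemize}
\item[(a)] the orbit $x_2$ is longer than the orbit $x_1$;
\item[(b)] $\nu_2<\nu_1$, where $\nu_i=-\lim_{t\to\infty}(2t)^{-1}\log g_i(t)$;
\item[(c)] $|\hat g_2(\omega)|<|\hat g_1(\omega)|$ for some $\omega$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:odds}. We make two remarks. \emph{First}, there is no partial protection. Either no ripple reduces the odds of $w_1$ at all, or ripples can reduce them as much as we like. \emph{Second}, $\nu_i$ is an eigenvalue of $\nb^2L(w_i)$, and it is the smallest one unless $x_i$ lies in the strong stable manifold of $w_i$. Apart from that exception, the minimum with the smaller least eigenvalue can always be made to win, whatever the determinants are.

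The next theorem shows that no condition on $L$ near its critical points can guarantee protection.

\begin{theorem}\label{thm:steer}
Let $L\in C^\infty$ satisfy (A.1)--(A.3), and let $k\ge2$ and $\delta>0$. There is a smooth $\tilde L$ satisfying (A.1)--(A.3) with the following properties.
\begin{itemize}
\item[(i)] $\|\tilde L-L\|_{C^k}<\delta$, the two functions have the same critical points, and they agree near these points and outside a compact set.
\item[(ii)] For every global minimum $w_m$ there is a frequency $\omega_m$ such that, for the loss $\tilde L$ and the schedule $\eta(t)=\theta+A\cos\omega_mt$,
\begin{equation*}
\lim_{A\to\infty}\lim_{\theta\to\infty}\P_\theta(|W(t)-w_m|\le\e)=1 .
\end{equation*}
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:steer}. The schedule uses no feedback, and the target may be the sharpest of the global minima.

\section{Examples}

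\paragraph{A flat minimum that every cycle favors}
Let $L_0(w)=\frac14(1-w^2)^2$ for $w\ge0$ and $L_0(w)=\frac14\cos^2(\sqrt2w)$ for $-\frac32\le w\le0$. Extend $L_0$ smoothly to the left, without new critical points, so that it is eventually quadratic. Then $L_0\in C^3$. Its minima $w_1=-\pi/\sqrt8$ and $w_2=1$ have loss $0$ and curvatures $1$ and $2$.

Along either orbit, $y=1-4L_0$ solves $\dot y=2y(1-y)$ or is an increasing function of such a solution. Explicitly, with $y=(1+e^{-2t})^{-1}$ we have $\sin^2(\sqrt2x_1)=y$ and $x_2^2=y$. Hence
\begin{equation*}
g_1=\tfrac12y(1-y),\qquad g_2=y(1-y)^2=g_1+\tfrac12g_1' .
\end{equation*}
Thus $g_1=g_2*\mu$, where $\mu$ is the exponential law of rate $2$. Since $g_2$ is strictly log-concave, Theorem \ref{thm:escape}(ii) applies. For ripples the attainable odds are $[\sqrt2,\infty)$. In terms of the modified Bessel function $I_0$,
\begin{equation*}
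R(A\cos\omega t)=\sqrt2\,\frac{I_0\big(Ab\sqrt{1+\omega^2/4}\big)}{I_0(Ab)},\qquad b=\frac{\pi\omega}{8\sinh(\pi\omega/2)} .
\end{equation*}

\paragraph{A sharp minimum that dominates}
On $\R^2$ take $L(w,w')=L_0(w)+\frac12h(w)w'^2$, where $h$ is smooth, positive, monotone, and locally constant outside a bounded interval. The profiles are unchanged, while $R_0^2=2h(w_2)/h(w_1)$. If $h(w_1)$ is large and $h(w_2)=1$, then the first minimum is the sharper one by determinant, trace, spectral norm and Frobenius norm. Yet no ripple lowers its odds, and suitable ripples make them arbitrarily large.

\paragraph{A well and its stretched copy}
Let $d=1$, $z=0$ and $L(-kw)=L(w)$ for $w\ge0$, with $k>1$. At every height, the left well is $k$ times wider than the right one. Here $L'$ is only Lipschitz at $z$, which is all that the proof of Theorem \ref{thm:escape}(i) uses there. We have $g_1(t)=k^{-2}g_2(t/k^2)$. So $S_1(a)\ge S_2(a)$ holds for all $a$ and all $k>1$ exactly when the density $g_2/H$ is \emph{self-decomposable}. This means that a variable $X$ with this density has, for each $c\in(0,1)$, the law of $cX$ plus an independent variable.

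The condition can fail. A well with a long plateau halfway down can have an even profile made of two distant bumps, and then $\hat g_2(\omega_0)=0$ for some $\omega_0>0$. Domination requires $\hat g_2(k^2\omega_0)=0$. As $\hat g_2$ is analytic, this holds only for a discrete set of $k$. For every other $k$, however large, some cycle makes the narrow well exponentially harder to leave than the wide one.

\section{Related work}

At a constant temperature, the determinant weights are the low temperature limit of the Gibbs law \citep{hwang}. They were applied to SGD by \citet{jastrzebski} and \citet{dai2018,dai2021}. \citet{wangzhu} study selection among global minimizers under logarithmic annealing. \citet{xie} obtain an exponential preference for flat minima from noise that depends on the curvature, whereas the noise in \eqref{eq:sde} does not depend on the state. \citet{wang2024} show by simulation that cyclic tempering can distort the weights of modes in favor of wide ones.

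The closest works concern periodic forcing and nonreversible diffusions. They compare with ours as follows.
\begin{itemize}
\item The response of an escape exponent to a weak periodic force is known in physics as the logarithmic susceptibility \citep{dykman}. It is an integral along the unperturbed escape path. \citet{smelyanskiy} formally derive the corresponding period-averaged rates, and \citet{ryvkine} use the effect to shift populations between states. Formula \eqref{eq:odds} and the expansion in Step 3 of Appendix \ref{app:escape} are counterparts of these ideas for modulated noise, and we do not claim the mechanism as new.
\item On the rigorous side, \citet{berglund} proves sharp transition times for a one-dimensional double well under very slow periodic forcing. \citet{nectoux} treats autonomous nonreversible double wells. Theorem 2.1 there, quoted from a companion paper, is an autonomous analogue of Lemma \ref{lem:weights}. That work also rescales at the saddle and classifies bounded harmonic functions. We need a fixed forcing frequency and several wells, so we prove the lemma in full.
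\item These works analyze a given perturbation. Theorems \ref{thm:escape} and \ref{thm:odds} compare two minima over all periodic schedules at once. To our knowledge, this characterization, its validity at all amplitudes in one dimension, and Theorem \ref{thm:steer} are new.
\end{itemize}

\section{Conclusion}

Once the batch size may cycle, the Hessian determinant no longer decides which of two equal-loss minima the SGD diffusion prefers. The comparison that holds for all cycles is the convolution order of the descent profiles. It is only a partial order, and a minimum that is not dominated can be made to win.

Our result for cycles of arbitrary amplitude is one-dimensional. In higher dimensions an optimal escape path can leave the gradient orbit, and we do not know the criterion in that case. State-dependent noise and the discrete iteration also remain to be treated.

\section*{Appendix}
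\appendix

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

If $g_1=g_2*\mu$, then $g_1*\phi=(g_2*\phi)*\mu\ge\min(g_2*\phi)$.

For the converse, consider the convex set of all functions $g_2*\mu$. It is closed in $L^1$: if $g_2*\mu_k$ converges, then $(\mu_k)$ is tight, and any weak limit point represents the limit. Suppose $g_1$ is not in this set. The Hahn--Banach theorem gives $\psi\in L^\infty$ with
\begin{equation*}
(g_1*\psi)(0)<\inf_t\,(g_2*\psi)(t).
\end{equation*}
Since $\int g_1=\int g_2$, we may subtract a constant and assume $\psi\le0$. Let $\phi_N$ have period $4N$, equal $\psi$ on $[-N,N]$, and vanish on $(N,3N)$. An open interval of length $2N$ meets at most one copy of $[-N,N]$, so on that interval $\phi_N$ is bounded below by a translate of $\psi$. As $N\to\infty$, it follows that
\begin{equation*}
\min(g_2*\phi_N)\ge\inf(g_2*\psi)-o(1),\qquad (g_1*\phi_N)(0)\to(g_1*\psi)(0).
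\end{equation*}
Thus $\min(g_1*\phi_N)<\min(g_2*\phi_N)$ for large $N$. The inequality survives a fine enough mollification of $\phi_N$, since both convolutions are uniformly continuous.

Finally, if $g_1=g_2*\mu$ and $g_2=g_1*\mu'$, then $|\hat\mu|=1$ near $0$. So $\mu$ is a point mass. \qed

\section{Proof of Theorem \ref{thm:escape}}\label{app:escape}

On a bounded time interval, $W$ satisfies the large deviation principle with speed $\theta$ and action
\begin{equation*}
I(x)=\frac14\int a(t)\,\big(\dot x+L'(x)\big)^2dt .
\end{equation*}
This follows from Schilder's theorem and the contraction principle \citep{fw}, because the solution depends continuously on the driving path. Define $S_i$ as the infimum of $I$ over all bounded time intervals and all $H^1$ paths from $w_i$ to $z$.

\paragraph{Step 1: $S_i$ is the escape exponent}
Take $i=1$ and $\e>0$. We use the fact that solutions driven by the same noise stay ordered.

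By (A.2), the generator maps $e^L$ to a function bounded above by $C-e^L$, uniformly for large $\theta$. So there is a compact interval $Q$ containing the critical points with two properties. The chain $W(kT)$ enters $Q$ from $x$ in mean time at most $Ce^{L(x)}$, and $\sup_t\E e^{L(W(t))}\le C$ when $W(0)\in Q$.

Consider a path that starts at the left end of $Q$ and follows the flow. It then steps onto $w_1$, waits for the right phase, climbs to $z$ almost optimally, steps off, descends, and steps past $w_2$. The three steps can be made arbitrarily cheap, so its action is at most $S_1+\e$. From any point of $Q$, the process therefore reaches $[w_2,\infty)$ within a fixed number of periods with probability at least $e^{-\theta(S_1+2\e)}$. Each trial, together with the return to $Q$, has bounded mean duration. Hence $\E\tau_1\le Ce^{\theta(S_1+2\e)}$.

For the lower bound, choose $r>0$ so small that every path from $w_1+r$ to $z-r$ has action at least $S_1-\e$. Let $F$ be the event that the path reaches $z-r$ by time $NT$, or is at least $w_1+r$ at all the times $T,\dots,NT$. Suppose a path in $F$ starts at $w_1+r$ and does not reach $z-r$. Then each period contributes a fixed positive amount to $\int(\dot x^2+L'(x)^2)$, while $\int\dot xL'(x)$ is bounded. Its action exceeds $S_1$ once $N$ is large.

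The event $F$ is closed and increasing. So $\P(F)\le e^{-\theta(S_1-2\e)}$ for large $\theta$ and every start in $(-\infty,w_1+r]$. Consider the last multiple of $T$, before $W$ hits $z-r$, at which $W\le w_1+r$. The event $F$ occurs from that time on. Therefore $\P(\tau_1\le kT)\le(k+1)e^{-\theta(S_1-2\e)}$ for all $k$, which gives the matching lower bound.

\paragraph{Step 2: domination is sufficient}
In the infimum $S_i$ we may restrict to paths that lie strictly between $w_i$ and $z$ except at their ends. Write such a path as $x(t)=x_i(u(t))$. Then $\dot x+L'(x)=x_i'(u)(\dot u-1)$, and so
\begin{equation}\label{eq:J}
S_i=\inf_{u\in\mathcal U}J_{g_i}(u),\qquad J_g(u)=\frac14\int a(t)\,g(u(t))\,(\dot u-1)^2dt .
\end{equation}
Here $\mathcal U$ consists of the locally $H^1$ functions on bounded open intervals that run from $+\infty$ to $-\infty$. This class is the same for both wells, and it is invariant under $u\mapsto u-s$. If $g_1=g_2*\mu$, then for every $u\in\mathcal U$,
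\begin{equation}\label{eq:concave}
J_{g_1}(u)=\int J_{g_2}(u-s)\,\mu(ds)\ge S_2 .
\end{equation}

\paragraph{Step 3: domination is necessary}
The reversed orbit $x_i(t_0-t)$ has action $(g_i*a)(t_0)$. Truncating its ends shows that, for $a=1+\delta\phi$ with small $\delta>0$,
\begin{equation}\label{eq:upper}
S_i\le H+\delta\min(g_i*\phi).
\end{equation}
We show that equality holds up to $o(\delta)$.

Take paths $y_\delta$ with action at most $S_i+\delta^2$, and extend them to $\R$ by constants. Put $e_\delta=\frac14(\dot y_\delta+L'(y_\delta))^2$. Then
\begin{equation*}
\int e_\delta=H+\frac14\int\big(\dot y_\delta-L'(y_\delta)\big)^2 .
\end{equation*}
By \eqref{eq:upper}, $\int e_\delta\le H+O(\delta)$. So $\dot y_\delta-L'(y_\delta)\to0$ in $L^2(\R)$. Translate by whole periods so that $y_\delta(t_\delta)=x_i(0)$ with $t_\delta\in[0,T]$.

Along any subsequence with $t_\delta\to t_0$, Gronwall's inequality gives $y_\delta\to x_i(t_0-\cdot)$ in $H^1_{\rm loc}$. Hence $e_\delta\to g_i(t_0-\cdot)$ in $L^1_{\rm loc}$. The total masses converge too, so the convergence holds in $L^1(\R)$. Consequently
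\begin{equation*}
I(y_\delta)=\int e_\delta+\delta\int\phi\,e_\delta\ge H+\delta\,(g_i*\phi)(t_0)+o(\delta),
\end{equation*}
which proves the claim. If $g_1\not\succeq g_2$, the function $\phi$ given by Lemma \ref{lem:dual} yields $S_1<S_2$ for all small $\delta>0$. This proves (i).

\paragraph{Step 4: strict inequality}
Under the hypotheses of (ii), suppose that $S_1=S_2$. We show that $a$ is constant.

Let $u_k$ be a minimizing sequence for $J_{g_1}$, translated by whole periods so that its first zero $t_k$ lies in $[0,T]$. The paths $x_1(u_k)$, extended by constants, are bounded in $H^1_{\rm loc}$. Pass to a subsequence along which they converge locally uniformly and $t_k\to t_0$. Let $D$ be the largest open interval around $t_0$ on which the limit lies strictly between $w_1$ and $z$. On $D$ we have $u_k\to u$, locally uniformly and weakly in $H^1_{\rm loc}$. Moreover $u(t_0)=0$, and $u\ge0$ to the left of $t_0$.

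By \eqref{eq:concave}, the nonnegative functions $s\mapsto J_{g_2}(u_k-s)-S_2$ tend to zero in $L^1(\mu)$. Along a subsequence they tend to zero $\mu$-almost everywhere. Since $\mu$ is not a point mass, this happens for at least two values of $s$.

For each such $s$, the function $u-s$ minimizes $J_{g_2}$ on every compact subinterval of $D$, given its endpoint values. Otherwise we could splice a better competitor, plus an affine correction tending to zero, into $u_k-s$. By lower semicontinuity this would give a value below $S_2$. So $u$ satisfies the Euler--Lagrange equation, is of class $C^2$, and
\begin{equation*}
2\frac{d}{dt}\big[a(\dot u-1)\big]+a\,(\log g_2)'(u-s)\,(\dot u^2-1)=0\quad\text{on }D .
\end{equation*}
Subtract the equations for the two values of $s$. Strict log-concavity gives $\dot u^2=1$, and the sign of $u$ to the left of $t_0$ forces $\dot u\equiv-1$. Then $u$ cannot blow up in finite time, so $D=\R$. The equation now reads $\dot a=0$. \qed

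\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Moving a constant from $\theta$ to $\phi$ leaves the statement unchanged, because $\int g_{ij}=L(z)-L(w_i)$. So assume $\phi\ge0$. Positive constants $c,C$ do not depend on $\theta$, and $\Phi_r$ denotes the gradient flow. Fix a closed ball $Q$ outside which $|\nb L|\ge2$ and $|\Delta L|\le|\nb L|^2/4$.

\paragraph{Step 1: the periodic density}
The generator maps $e^L$ to a function bounded above by $C-e^L$, and the transition densities are continuous and positive. Harris' theorem for the period map gives existence, uniqueness and attraction. Write a density as $e^{-\theta L}v$. The Fokker--Planck equation becomes
\begin{equation}\label{eq:div}
\partial_tv=\eta^{-1}e^{\theta L}\,\nb\cdot\big[e^{-\theta L}(\nb v+\phi v\nb L)\big]=\A_tv+qv,
\end{equation}
where
\begin{equation*}
\A_t=\frac1\eta\Delta-\frac{\theta-\phi}{\eta}\,\nb L\cdot\nb,\qquad q=\frac{\phi}{\eta}\big(\Delta L-\theta|\nb L|^2\big).
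\end{equation*}
Note that $q\le C/\theta$ everywhere and $q\le0$ outside $Q$.

For fixed $\theta$, consider the solution with constant initial $v$. By conservation of mass and interior estimates, it is bounded on $Q$ uniformly in time. The maximum principle, applied to its Dirichlet approximations on large balls, extends this bound to $\R^d$. Letting time tend to infinity shows that the periodic solution is bounded. From now on $v$ is the periodic solution, rescaled so that $\sup v=1$.

Let $X_r$ be the diffusion with generator $\A_{t-r}$. Since $\A_tL\le-1$ outside $Q$, it does not explode and it hits $Q$ almost surely. For bounded stopping times $\sigma$, It\^o's formula gives
\begin{equation}\label{eq:FK}
v(t,x)=\E_x\Big[e^{\int_0^\sigma q(t-r,X_r)\,dr}\,v(t-\sigma,X_\sigma)\Big].
\end{equation}
In particular, $v$ attains its supremum in $Q$.

Around a point $x$ of a fixed compact set, rescale space by $\ell=(\sqrt\theta+\theta|\nb L(x)|)^{-1}$ and time by $\theta\ell^2$. On a unit cylinder, \eqref{eq:div} becomes uniformly parabolic with uniformly bounded and Lipschitz coefficients. Interior Schauder estimates give
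\begin{equation}\label{eq:grad}
|\nb v|\le C\big(\sqrt\theta+\theta|\nb L|\big)\quad\text{on compact sets.}
\end{equation}
Below we pass freely to subsequences of $\theta\to\infty$. The limits $c_i$ will satisfy \eqref{eq:balance} and $\max_ic_i=1$. These conditions determine them, so the full limit exists.

\paragraph{Step 2: the limit inside a basin}
By interior estimates, $v(t,w_i+y/\sqrt\theta)$ converges locally uniformly to a bounded periodic solution of $\partial_tV=\Delta V-\nb^2L(w_i)y\cdot\nb V$. The associated Ornstein--Uhlenbeck process is ergodic, so $V$ is a constant $c_i\in[0,1]$.

Let $D(x)=|x-w_i|^2$. In a small fixed ball around $w_i$ we have $\A_tD\le-cD+C/\theta$ and $|q|\le C(D+1/\theta)$. Let $\sigma$ be the exit time from this ball, let $s=\sqrt\theta$, and start from a point with $D(x)\le\rho^2$. Then
\begin{equation*}
\P(\sigma\le s)+\E\int_0^{s\wedge\sigma}|q|\,dr\le C\rho^2+o(1),\qquad \E[D(X_s);\sigma>s]\le C/\theta .
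\end{equation*}
So $\sqrt\theta(X_s-w_i)$ is tight on $\{\sigma>s\}$, and \eqref{eq:FK} gives $|v(t,x)-c_i|\le C\rho^2+o(1)$.

On bounded time intervals $X$ converges to the gradient flow. Apply \eqref{eq:FK} at a fixed time by which the flow has come within $\rho/2$ of $w_i$, and then let $\rho\to0$. This gives
\begin{equation}\label{eq:outer}
v(t,x)\to c_i\exp\Big(-\int_0^\infty\phi(t-r)\,|\nb L(\Phi_rx)|^2dr\Big),
\end{equation}
uniformly in $t$ and on compact subsets of the basin of $w_i$.

\paragraph{Step 3: $\max_ic_i=1$}
Let $z$ be a critical point that is not a minimum. Split $x-z=(x^u,x^s)$ along the negative and positive eigenspaces of $\nb^2L(z)$. The local stable manifold is a $C^2$ graph $x^u=\Psi(x^s)$ with $\Psi(0)=0$ and $\nb\Psi(0)=0$. Put $\xi=x^u-\Psi(x^s)$. Invariance of the graph gives $-(\nb L\cdot\nb)\xi=\Lambda(x)\xi$, where $\Lambda$ is continuous and $\Lambda(z)$ is positive definite. For $f_z=(\theta^{-1}+|\xi|^2)^{1/2}$, we obtain in a small fixed ball around $z$
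\begin{equation}\label{eq:lyap}
\A_tf_z\ge c\big(\theta^{-2}f_z^{-3}+|\xi|^2/f_z\big)-C/\theta\ge c'\theta^{-1/2}.
\end{equation}

Let $\chi_z$ be a cutoff supported in that ball and equal to $1$ near $z$. Set $F=L-\delta\sum_z\chi_zf_z$. On the support of $\nb\chi_z$ we have $\A_tL\le-c$ and $\A_t(\chi_zf_z)\ge-C$. For a small fixed $\delta$, it follows that $\A_tF\le-c\theta^{-1/2}$ outside small fixed balls around the minima. So the hitting time $\sigma$ of these balls satisfies $\E_x\sigma\le C\sqrt\theta$ for $x\in Q$.

Apply \eqref{eq:FK} at a maximum point of $v$, with the stopping time $\sigma\wedge\theta^{3/4}$. The exponential weight is at most $1+o(1)$, and $\P(\sigma>\theta^{3/4})\to0$. Together with \eqref{eq:outer}, this gives $1\le\max_ic_i$.

\paragraph{Step 4: the time average is constant near a pass}
Let $z$ be the pass between $w_i$ and $w_j$. Now $\xi$ is scalar. We take $G=\nb^2L(z)$ diagonal, with first entry $-\lambda<0$. Choose the orientation and a small $\rho_0$ so that points of $B(z,\rho_0)$ flow to $w_i$ if $\xi>0$ and to $w_j$ if $\xi<0$.

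Let a bar denote the average over a period with weight proportional to $1/\eta(t)$. Integrating \eqref{eq:div} over a period gives
\begin{equation}\label{eq:flux}
\nb\cdot\big[e^{-\theta L}(\nb\bar v+\overline{\phi v}\,\nb L)\big]=0 .
\end{equation}
Let $\A=\theta^{-1}\Delta-\nb L\cdot\nb$. By \eqref{eq:grad} and \eqref{eq:flux},
\begin{equation}\label{eq:almost}
|\A\bar v|\le C\big(|\nb L|^2+1/\theta\big)\quad\text{in }B(z,\rho_0).
\end{equation}
By elliptic estimates, $\bar v(z+y/\sqrt\theta)$ converges in $C^1_{\rm loc}$ to a bounded solution of $\Delta V=Gy\cdot\nb V$. Such a solution is invariant under the corresponding Ornstein--Uhlenbeck semigroup. The stable coordinates of that process are independent of the first one and forget their initial value in total variation. So $V$ depends only on $y_1$, and $V'=Je^{-\lambda y_1^2/2}$ for a constant $J$.

To show that $J=0$, we build a test function. Choose $\e>0$ so small that $(L(z),L(z)+\e]$ contains no critical value, and that the stable manifold of $z$ meets $\{L\le L(z)+\e\}$ only inside $B(z,\rho_0/2)$. Every other orbit in this sublevel set enters $\{L<L(z)\}$. Let $h_0=1$ if it enters the component containing $w_i$, and $h_0=0$ otherwise. Then $h_0$ is locally constant. Since $z$ is a pass, $h_0=\mathbf 1_{\{\xi>0\}}$ in $B(z,\rho_0)$.

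In that ball, replace $h_0$ by $\chi(\sqrt\theta\xi)$, where $\chi$ rises smoothly from $0$ to $1$ across $[-1,1]$. Multiply the result by a smooth function of $L$ that equals $1$ below $L(z)+\e/3$ and $0$ above $L(z)+2\e/3$. For large $\theta$ this defines $h\in C^1_c(\R^d)$.

Test \eqref{eq:flux} against $\theta^{d/2-1}e^{\theta L(z)}h$. By \eqref{eq:grad}, the derivative of the cutoff in $L$ contributes an exponentially small term. The remaining term is supported on $|\xi|\le\theta^{-1/2}$. There, with $y=\sqrt\theta(x-z)$, we have $\theta(L-L(z))\ge c|y|^2-C$ and $|\nb_y\bar v|\le C(1+|y|)$. Dominated convergence gives
\begin{equation*}
0=\int e^{-y\cdot Gy/2}\,V'(y_1)\chi'(y_1)\,dy=J\prod_{l=2}^d\sqrt{2\pi/G_{ll}} .
\end{equation*}
Thus $V$ is constant.

\paragraph{Step 5: matching}
Fix $0<\rho<\rho_0$ and a large $Y$. Now let $X$ have generator $\A$ and start at $z+Ye_1/\sqrt\theta$. Let $\sigma$ be its exit time from $B(z,\rho)$. The bound \eqref{eq:lyap} also holds for $\A$, so $\E\sigma\le C\sqrt\theta$. By It\^o's formula,
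\begin{equation*}
L(X_\sigma)-L(z)+\int_0^\sigma|\nb L(X_r)|^2dr\to0\quad\text{in }L^1 .
\end{equation*}
This has two consequences. First, the integral has mean at most $C\rho^2+o(1)$. With \eqref{eq:almost}, we get
\begin{equation}\label{eq:match}
|V-\E\bar v(X_\sigma)|\le C\rho^2+o(1).
\end{equation}
Second, $(L(X_\sigma)-L(z))^+\to0$ in probability.

For a constant $Y_0$ independent of $\rho$, we have $\A e^{-\sqrt\theta\xi}\le0$ wherever $\sqrt\theta\xi\ge Y_0$ in the ball. Hence $\xi(X_\sigma)>0$ with probability at least $1-e^{Y_0-Y}$. The set $\{|x-z|=\rho,\ \xi\ge0,\ L\le L(z)\}$ is compact and does not meet $\{\xi=0\}$, so it lies in the basin of $w_i$. By \eqref{eq:outer}, outside an event of probability at most $e^{Y_0-Y}+o(1)$,
\begin{equation*}
\bar v(X_\sigma)=c_iK(X_\sigma)+o(1),\qquad K(x)=\big\langle e^{-g_x*\phi}\big\rangle,
\end{equation*}
where $g_x(r)=|\nb L(\Phi_rx)|^2\mathbf 1_{\{r>0\}}$.

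Let $x\to z$ with $\xi(x)>0$. Shift time so that the orbit of $x$ crosses the level $L(x_{ij}(0))$ at time $0$. The shifted orbit converges pointwise to the unstable branch $x_{ij}$, and $\int g_x=L(x)-L(w_i)\to\int g_{ij}$. By Scheff\'e's lemma, the shifted $g_x$ converges to $g_{ij}$ in $L^1$. A shift does not change the mean over a period, so $K(x)\to K_{ij}$.

In \eqref{eq:match} let $\theta\to\infty$, then $Y\to\infty$, then $\rho\to0$. We obtain $V=c_iK_{ij}$. The same argument on the other side gives $V=c_jK_{ji}$, which proves \eqref{eq:balance}. Since the tree is connected and $\max_ic_i=1$, all $c_i$ are positive.

Finally, Laplace's method and \eqref{eq:outer} give the stated mass of each ball. Since $v\le1$ and $\int e^{-L}<\infty$, the relative mass outside the balls around the global minima is exponentially small. \qed

\section{Proof of Theorem \ref{thm:odds}}\label{app:odds}

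If $g_1=g_2*\mu$, Jensen's inequality gives
\begin{equation*}
\langle e^{-g_1*\phi}\rangle\le\int\big\langle e^{-(g_2*\phi)(\cdot-s)}\big\rangle\,\mu(ds)=\langle e^{-g_2*\phi}\rangle .
\end{equation*}
So $R(\phi)\ge R_0$ for every $\phi$, by \eqref{eq:odds}.

If $g_1\not\succeq g_2$, Lemma \ref{lem:dual} provides a periodic $\phi$ with
\begin{equation*}
\lim_{A\to\infty}A^{-1}\log R(A\phi)=\min(g_1*\phi)-\min(g_2*\phi)<0 .
\end{equation*}
The function $A\mapsto R(A\phi)$ is continuous and equals $R_0$ at $A=0$. It therefore takes every value in $(0,R_0]$. Exchanging the two minima and using the last part of Lemma \ref{lem:dual} gives the four cases.

It remains to check that $g_1=g_2*\mu$ excludes (a), (b) and (c). The length of $x_i$ is $\int\sqrt{g_i}$, and $\sqrt{g_2*\mu}\ge\sqrt{g_2}*\mu$. This excludes (a). Next,
\begin{equation*}
\int e^{2\nu t}g_1(t)\,dt=\int e^{2\nu t}g_2(t)\,dt\int e^{2\nu s}\mu(ds).
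\end{equation*}
For $\nu_2<\nu<\nu_1$ the left side would be finite and the right side infinite. This excludes (b). Finally, $|\hat\mu|\le1$ excludes (c). \qed

\section{Proof of Theorem \ref{thm:steer}}\label{app:steer}

Let $\omega$ be large, $\e=\omega^{-k-1}$ and $\omega_m=m\omega$. Fix $\chi\in C_c^\infty(\R)$ with $\int\chi=1$. For each ordered adjacent pair $(i,j)$, let $N_{ij}$ be the set of indices $m$ such that $w_m$ lies on the side of $w_j$ when the edge is removed from the tree. Put
\begin{equation*}
\psi_{ij}(t)=\chi(t)\sum_{m\in N_{ij}}\cos\omega_mt .
\end{equation*}
The loss decreases strictly along $x_{ij}$. So there is $F_{ij}\in C_c^\infty(\R)$, supported in $(L(w_i),L(z))$, with $F_{ij}(L(x_{ij}(t)))=-\e\psi_{ij}(t)$.

Choose cutoffs $\zeta_{ij}$, independent of $\omega$, that equal $1$ near $x_{ij}(\operatorname{supp}\chi)$. Take their supports compact, disjoint, and away from the critical points and from all other orbits that leave critical points of index one. Set
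\begin{equation*}
\tilde L=L+\sum_{(i,j)}\zeta_{ij}\,F_{ij}(L).
\end{equation*}
Then $\|\tilde L-L\|_{C^k}=O(\e\omega^k)=O(1/\omega)$, and (i) holds for large $\omega$.

Fix a pair and drop its indices. Along its orbit, $\nb\tilde L=(1+f)\nb L$ with $f=\e\psi'/g=O(\e\omega)$. So all orbits leaving critical points of index one are unchanged as curves. Hence (A.3) still holds. The tree is also unchanged, since it is determined by the heights of these points and the ends of their orbits.

The new time along the orbit satisfies $d\tilde t=dt/(1+f)$, and the new profile satisfies $\tilde g\,d\tilde t=(g+\e\psi')\,dt$. Integration by parts and $\e\omega^3\le1$ give $\tilde t=t-\e\psi/g+O(\e/\omega)$, uniformly in $t$.

Every derivative of $g$ is a quadratic form in $\nb L$ with bounded coefficients along the orbit. It is thus $O(g)$ and integrable. So $\hat g$ decays faster than any power, and $\hat g(\omega_m)=O(\e)$. Therefore
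\begin{align*}
\hat{\tilde g}(\omega_m)&=\int(g+\e\psi')\,e^{i\omega_mt}\big(1-i\omega_m\e\psi/g+O(\e)\big)\,dt\\
&=-2i\e\omega_m\hat\psi(\omega_m)+O(\e)
=-i\e\omega_m\mathbf 1_{\{m\in N\}}+O(\e).
\end{align*}
Fix $\omega$ large. Since $N_{ij}$ and $N_{ji}$ are complementary, $|\hat{\tilde g}_{ij}(\omega_m)|>|\hat{\tilde g}_{ji}(\omega_m)|$ whenever $m\in N_{ij}$. For $\phi=A\cos\omega_mt$, equation \eqref{eq:balance} then gives
\begin{equation*}
\frac{c_j}{c_i}=\frac{I_0\big(A|\hat{\tilde g}_{ij}(\omega_m)|\big)}{I_0\big(A|\hat{\tilde g}_{ji}(\omega_m)|\big)}\to\infty\qquad\text{as }A\to\infty .
\end{equation*}
This holds for every step along the tree toward $w_m$. So $c_m/c_i\to\infty$ for all $i\ne m$, and Lemma \ref{lem:weights} gives (ii). \qed

\end{document}
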